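# How Far The Carr–Hart–Newman Linear Programs Can Beat The Parity Bound In Lattice Protein Folding

Claude

*Autonomous unpublished manuscript*

## Abstract

In the 2D HP model, a protein has at most $2M+2$ contacts, where $M$ is the smaller of its numbers of hydrophobic residues in odd and in even positions. To beat this parity bound, Carr, Hart and Newman proposed linear programs in which one residue is pinned to a lattice point. We show that the largest amount by which their programs beat it on a string of length $n$ is $\Theta(\sqrt n)$. On every string their value is at least $2M-32\sqrt n$, even after adding all valid inequalities on the position and backbone variables and the proposed six-index constraints. On explicit strings pinned in the middle, the value is at most $2M-\lfloor\sqrt n/3000\rfloor$. On the all-hydrophobic string pinned in the middle, it is $n-\log_2 n+O(1)$. The order $\Theta(\sqrt n)$ also holds for the analogous programs on the 3D lattice.

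## 1 Introduction

We study the limits of linear programming bounds for protein folding in Dill's Hydrophobic-Hydrophilic (HP) model [5]. A protein is a binary string $S$ of length $n$, whose 1's are the hydrophobic residues. A *folding* places the string along a self-avoiding walk in the square lattice. A *contact* is a pair of 1's that are adjacent in the lattice and not consecutive in the string. Computing the maximum number of contacts, $\mathrm{OPT}(S)$, is NP-hard [4].

Let $M$ be the smaller of the number of 1's in odd positions and the number of 1's in even positions. Every contact joins one of each kind, which gives the *parity bound*

$$\mathrm{OPT}(S)\le 2M+2. \tag{1}$$

The $1/4$-approximation of Hart and Istrail [9] and the $1/3$-approximation of Newman [11] are both measured against (1).

Carr, Hart and Newman [2] set out to improve on (1) by linear programming. They proved that their relaxations, LP$_2$ and LP$_3$, are never worse than (1). Using strings from [11], they also showed that the integrality gap is at least $2-\epsilon$. Their computations show that the relaxations can be strictly better than (1): the value is 14.5 on a string of twenty 1's, and the gain is between 0 and about 1.1 on six benchmarks. They left open how large the gain can become on long strings.

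We answer this question up to a constant factor: **the largest possible gain is $\Theta(\sqrt n)$**. The fractional solution in the gap example of [2] crosses itself, so one might hope to gain more by excluding crossings. Our limit holds even when the fractional backbone must be an average of true foldings.

Other integer programs and upper bounds for the problem appear in [1, 3, 6, 7]. We know of no earlier asymptotic estimate of the gain of LP$_2$ or LP$_3$. The closest argument is Lemma 3 of [2], which spreads each element uniformly over the lattice to show that a weaker relaxation is poor. We borrow that idea, but must also respect the pin, the backbone constraints and self-avoidance. For our examples we use a lattice version of the classical $L^1$ Hardy inequality, proved by the usual level-set method (see [10]), and a standard logarithmic cutoff function.

**Overview** Section 2 recalls the linear programs and defines a stronger one. Section 3 constructs a fractional solution of value at least $2M-32\sqrt n$ for every string, and draws the consequences for six-index constraints and integrality gaps. Section 4 gives strings with a gain of order $\sqrt n$, and evaluates the programs on the string of $n$ 1's up to an additive constant. Section 5 treats the 3D lattice. The more technical proofs are in the Appendix.

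## 2 Linear Program Formulations

### 2.1 Notation

Let $H_{\mathcal O}$ and $H_{\mathcal E}$ be the index sets of the *odd-1's* and *even-1's* of $S$, and let $H$ be their union. A *bond* is a pair of consecutive elements. For a lattice point $v$, we write $\|v\|$ for its $\ell_1$ norm and $\delta(v)$ for its set of neighbors.

As in [2], one odd element $p$, the *pin*, is fixed at the origin. The *standard pin* is an odd index closest to $(n+1)/2$. Odd elements then lie on the origin's side of the lattice's bipartition, which we call the odd lattice points. Even elements lie on the other side.

### 2.2 Variables and Constraints

All variables are nonnegative. The variable $x_{iv}$ indicates that element $i$ is at $v$. For $w\in\delta(v)$, the *backbone* variable $E^{\pm}_{ivw}$ indicates that $i$ is at $v$ and $i\pm1$ is at $w$. Thus $E^+_{ivw}=E^-_{i+1,wv}$, and $E^-_{1vw}=E^+_{nvw}=0$. The constraints on these variables are

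$$x_{p,0}=1,\qquad \sum_v x_{iv}=1,\qquad \sum_i x_{iv}\le 1, \tag{2}$$

$$\sum_{w\in\delta(v)}E^+_{ivw}=x_{iv}\quad(i<n),\qquad \sum_{w\in\delta(v)}E^-_{ivw}=x_{iv}\quad(i>1). \tag{3}$$

The display of LP$_2$ in [2] indexes these constraints by the 1's only. We impose them on all elements, as the connectivity lemma of that paper (Lemma 4) requires. They force $x_{iv}=0$ when $\|v\|>|i-p|$, so the programs are finite.

The *free capacity* of element $i$ at $v$ toward $w$ is

$$f_{ivw}=x_{iv}-E^-_{ivw}-E^+_{ivw}.$$

In the following two programs, $(v,w)$ ranges over lattice edges with $v$ odd.

**LP$_2$:** Maximize $\sum h_{(vw)}$ subject to (2), (3) and

$$h_{(vw)}\le a_{vw}:=\sum_{i\in H_{\mathcal O}}f_{ivw},\qquad h_{(vw)}\le b_{vw}:=\sum_{j\in H_{\mathcal E}}f_{jwv}. \tag{4}$$

**LP$_3$:** Use a variable $h_{(iv)(jw)}$ for each $i\in H_{\mathcal O}$ and $j\in H_{\mathcal E}$ with $|i-j|>1$. Maximize their sum subject to (2), (3) and

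$$\sum_j h_{(iv)(jw)}\le f_{ivw}\quad(i\in H_{\mathcal O}),\qquad \sum_i h_{(iv)(jw)}\le f_{jwv}\quad(j\in H_{\mathcal E}). \tag{5}$$

### 2.3 An Exact Model of the Backbone

Let **LP$_*$** be LP$_3$ with the added requirement that $(x,E)$ be a convex combination of foldings that place $p$ at the origin. This adds every valid linear inequality in the variables $x$ and $E$. Writing each program's name for its optimal value, we have

$$\mathrm{OPT}\le \mathrm{LP}_*\le \mathrm{LP}_3\le \mathrm{LP}_2\le 2M+2,$$

where the last two inequalities are from Lemma 7 of [2]. We prove our lower bounds for LP$_*$ and our upper bounds for LP$_2$. Each result therefore holds for all three programs.

## 3 A Fractional Folding for Every String

### 3.1 Sliding Along a Comb

If a string slides around a Hamiltonian cycle of a square, then all elements of the same parity have the same distribution. Odd-1's and even-1's can therefore be paired in any way we like. We show that this motion is possible while the pin stays still, at the cost of $O(\sqrt n)$ elements.

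Assume $n>1024$, and let $L$ be the least even integer with $L\ge\sqrt n$. In this section we translate coordinates so that the pin is at $o=(0,4L)$. Let $Q=\{1,\dots,L\}\times\{0,\dots,L-1\}$.

For $1\le c\le L/2$, *tooth* $c$ is the path that goes up from $(2c-1,1)$ to $(2c-1,L-1)$, takes one step right, and goes down to $(2c,1)$. The *comb* $\Gamma$ traverses the teeth from left to right and returns along row 0. It is a Hamiltonian cycle of $Q$. We list its points in this order as $\gamma(u)$, with $u$ taken modulo $L^2$. We choose the starting index so that $\gamma(u)$ is on the same side of the bipartition as $o$ when $u$ is odd.

Call element $i$ *near* if $i-p$ is congruent modulo $L^2$ to an integer in $[-10L,13L]$, and *far* otherwise. At most $12L$ elements of each parity are near. Lemma 1 is proved in the Appendix.

**Lemma 1** *For every even $\sigma$ there is a folding that places $p$ at $o$, and places $i$ at $\gamma(i+\sigma)$ whenever $i$ is far or is consecutive with a far element.*

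### 3.2 Assigning Contacts

We call a solution *$D$-separated* if the following holds. Whenever two positive contact variables put the same element on the same lattice point and use opposite edges at that point, its two partners are at least $D$ apart on the string.

**Lemma 2** *Let $n>1024$, and let $m$ be the smaller of the numbers of far odd-1's and far even-1's. Then LP$_*$ has an $(m-1)$-separated solution of value at least $2m-4m/L-8$.*

**Proof:** Let $(x,E)$ be the average of the foldings of Lemma 1 over the $L^2/2$ even residues $\sigma$. Call an edge of $Q$ *free* if it is not on $\Gamma$. There are $2L(L-1)-L^2=L^2-2L$ free edges. A far element is uniformly distributed over the points of its parity in $Q$, and its bonds use only edges of $\Gamma$. Its free capacity on every free edge is therefore $2/L^2$.

We may assume $m\ge1$. Choose far odd-1's $i_0<\dots<i_{m-1}$ and far even-1's $j_0<\dots<j_{m-1}$. Let $\Pi_t$ be the matching that pairs $i_r$ with $j_{r+t}$, with subscripts modulo $m$. At most $2m$ of the $m^2$ possible pairs are bonds. Hence for some $t$, the matchings $\Pi_t$ and $\Pi_{t+\lfloor m/2\rfloor}$ contain at most four bonds in total, counted with multiplicity. Delete those pairs.

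Consider a free edge $(v,w)$ with $v$ odd. Use the first matching if $w-v\in\{(1,0),(0,1)\}$ and the second otherwise, and set $h_{(iv)(jw)}=2/L^2$ for each of its pairs $(i,j)$. Set all other contact variables to 0. Constraints (5) hold. Without the deletions the value would be

$$m\cdot\frac{2}{L^2}\cdot(L^2-2L)=2m-\frac{4m}{L},$$

and each deletion costs at most 2.

Opposite edges at a point use different matchings. The two partners of an element thus differ by at least $\lfloor m/2\rfloor$ in their subscripts. They have the same parity, so they are at least $2\lfloor m/2\rfloor\ge m-1$ apart on the string. □

**Theorem 1** *For every string of length $n$ and every choice of pin, $\mathrm{LP}_*\ge 2M-32\sqrt n$. This bound is achieved by a $3\sqrt n$-separated solution.*

**Proof:** If $2M\le32\sqrt n$, take any folding and $h=0$. Otherwise $n\ge2M>32\sqrt n$, so $n>1024$ and Lemma 2 applies. We have $M-12L\le m\le L^2/2$ and $L<\sqrt n+2$. The value is therefore at least

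$$2M-26L-8\ \ge\ 2M-26\sqrt n-60\ \ge\ 2M-32\sqrt n.$$

Also, $m-1>16\sqrt n-12(\sqrt n+2)-1>3\sqrt n$. □

### 3.3 Six Index Constraints and Integrality Gaps

Section 4 of [2] proposes forbidding an element $j$ to have collinear contacts with $i$ and $k$ when $(|i-k|/4)^2$ is below the distance from $j$ to the nearer end of the string. That distance is at most $n/2$, so every forbidden triple has $|i-k|<3\sqrt n$. In the solution of Theorem 1, one of the two contact variables of each such triple is 0. The theorem thus survives these constraints, even in the non-convex form that requires one of the two variables to vanish.

Theorem 1 says nothing when $M\le16\sqrt n$. For worst-case ratios, however, sparse strings make no difference. Any approximation guarantee measured against these programs already holds against (1), up to an additive constant.

**Corollary 1** *Let $\alpha\ge0$. If $\mathrm{OPT}\ge\alpha\,\mathrm{LP}_*-\beta$ for all strings with the standard pin, then $\mathrm{OPT}\ge\alpha(2M-9)-\beta$ for all strings.*

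**Proof:** Appending 0's to a string preserves $M$ and cannot increase OPT. After we append enough of them, every 1 is far from the standard pin and $L\ge4M$. Lemma 2 then gives $\mathrm{LP}_*\ge2M-9$ for the padded string. □

## 4 Strings on Which the Linear Programs Gain

### 4.1 Unmatched Capacity

Fix a feasible solution of LP$_2$. By (2) and (3), the Markov chain with initial distribution $x_{1v}$ and transition probabilities $E^+_{ivw}/x_{iv}$ is a lattice walk $X_1,\dots,X_n$ with $\Pr[X_i=v]=x_{iv}$ and $X_p=0$. This walk need not be self-avoiding. Define

$$U=\sum_{(v,w)}|a_{vw}-b_{vw}|,\qquad z_i=\mathbb E\left[\frac1{\|X_i\|+1}\right],\qquad Z=\sum_{i\in H}z_i.$$

The quantity $U$ is the free capacity that has no counterpart across its edge. The quantity $Z$ measures how much the 1's crowd around the pin. The following inequality, proved in the Appendix, will show that crowding forces unmatched capacity.

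**Lemma 3** *Every finitely supported function $\rho:\mathbb Z^2\to[0,\infty)$ satisfies*

$$\sum_v\frac{\rho(v)}{\|v\|+1}\ \le\ \ln2\sum_{(v,w)}|\rho(v)-\rho(w)|,$$

*where the second sum counts each lattice edge once.*

**Lemma 4** *Let $B$ be the number of bonds joining a 0 to a 1. Then $Z\le(U+B)\ln2$. Moreover, the solution has value at most $|H|+1-U/2$, and at most $|H|-U/2$ if both ends of the string are 0's.*

**Proof:** Let $\rho(v)=\sum_{i\in H}x_{iv}$. To obtain $a_{vw}$ from $\rho(v)$, we subtract the mass on $(v,w)$ of the bonds whose odd element is a 1. To obtain $b_{vw}$ from $\rho(w)$, we subtract the mass of the bonds whose even element is a 1. Bonds between two 1's cancel in $a_{vw}-b_{vw}$, and each bond has total mass 1. Hence $\sum|\rho(v)-\rho(w)|\le U+B$, and Lemma 3 gives the first claim.

An element has total free capacity 2, or 3 if it is an end of the string. By (4), the value is at most

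$$\sum\min\{a_{vw},b_{vw}\}=\tfrac12\sum(a_{vw}+b_{vw})-\tfrac12U,$$

which gives the second claim. □

### 4.2 A Gain of Order $\sqrt n$

For $k\ge1$, let $\lambda=2^{22}k+1$ and

$$S_k=\{0\,1^{\lambda}\}^k\ \ \{10\}^{2k-1}1\ \ \{1^{\lambda}\,0\}^k.$$

We call the middle $4k-1$ elements the *core*, and each of the $2k$ displayed copies of $1^\lambda$ a *block*. The core has $2k$ odd-1's and no even-1's. Each block starts and ends in an even position, so it has exactly one surplus even-1. Thus $|H|=2M$.

The pin holds the core within distance $4k$ of the origin. To supply the core with even-1's, a solution must draw on many blocks, and a block that approaches the origin makes a large contribution to $Z$. The proof shows that no fractional arrangement avoids both costs.

**Theorem 2** *For every $n$ there is a string of length $n$ for which, with the standard pin, $\mathrm{LP}_2\le2M-\lfloor\sqrt n/3000\rfloor$.*

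**Proof:** Let $k=\lfloor\sqrt n/3000\rfloor$. If $k=0$, use the string of 0's. Otherwise $S_k$ has length $2^{23}k^2+8k-1\le n$. Pad it with 0's to length $n$, putting on the left the even number of them closest to half. The center of the core is then an even position within 1 of $(n+1)/2$, so the standard pin lies in the core. Both ends of the string are 0's, and $B\le8k$. By Lemma 4, it suffices to show $U\ge2k$ for every feasible solution.

Let $s=1/(10\ln2)$. Define $\varphi(v)$ by truncating

$$-1+s\ln\frac{\lambda}{\|v\|+2}$$

to the interval $[-1,1]$. Adjacent points have norms $r$ and $r+1$ for some $r$, and $\ln\frac{r+3}{r+2}\le\frac1{r+2}$. Hence

$$|\varphi(v)-\varphi(w)|\le\frac{s}{\|v\|+1}\qquad\text{for all } v \text{ and all } w\in\delta(v). \tag{6}$$

Give each edge the weight $y_{vw}=(\varphi(v)+\varphi(w))/2$. For $i\in H$, let $T_i=\sum_v\sum_{w\in\delta(v)}y_{vw}f_{ivw}$. By (3), we have $\sum_wf_{ivw}=2x_{iv}$ and $\sum_w|f_{ivw}|\le6x_{iv}$. So (6) gives

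$$|T_i-2\,\mathbb E\varphi(X_i)|\le3sz_i.$$

Since $|y_{vw}|\le1$, it follows that

$$U\ \ge\ \sum_{(v,w)}y_{vw}(a_{vw}-b_{vw})\ \ge\ 2\sum_{i\in H_{\mathcal O}}\mathbb E\varphi(X_i)-2\sum_{j\in H_{\mathcal E}}\mathbb E\varphi(X_j)-3sZ. \tag{7}$$

We divide the 1's into three groups and bound their contributions to the two sums on the right.

*The core.* Here $\|X_i\|+2\le4k$ and $\lambda/(4k)>2^{20}$, so $\varphi(X_i)=1$. The core contributes $4k$.

*Block elements other than the first.* These split into consecutive pairs $(i,i+1)$, each consisting of an odd-1 and an even-1. Applying (6) from both ends of the bond gives

$$2\,\mathbb E|\varphi(X_i)-\varphi(X_{i+1})|\le s(z_i+z_{i+1}).$$

Together the pairs contribute at least $-sZ$.

*The first element $j$ of each block.* This is an even-1. For every outcome of the walk,

$$\sum_{u=0}^{\lambda-1}\frac1{\|X_{j+u}\|+1}\ \ge\ \sum_{u=0}^{\lambda-1}\frac1{\|X_j\|+1+u}\ \ge\ \ln\left(1+\frac{\lambda}{\|X_j\|+1}\right)\ \ge\ \frac{\varphi(X_j)+1}{s}.$$

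Taking expectations and summing over the $2k$ blocks shows that these elements contribute at least $4k-2sZ$.

Substituting in (7) and using Lemma 4, we obtain

$$U\ \ge\ 8k-6sZ\ \ge\ 8k-\tfrac35(U+8k).$$

Therefore $U\ge2k$. □

Together, Theorems 1 and 2 show that the maximum of $2M+2-\mathrm{LP}$ over strings of length $n$ is $\Theta(\sqrt n)$ for each of the three programs. This holds both for the standard pin and when the best pin is chosen for each string.

### 4.3 The String of All 1's

The largest gain reported in [2] is for twenty consecutive 1's. For the string $1^n$ the optimum is known. Harary and Harborth [8] showed that $n$ lattice points span at most $2n-\lceil2\sqrt n\rceil$ edges, with equality for a spiral. Hence $\mathrm{OPT}(1^n)=n+1-\lceil2\sqrt n\rceil$. We show that the linear programs detect only a logarithmic part of this loss.

The matching fractional solution uses the following random path, constructed in the Appendix. Let $A_N$ be the set of lattice edges whose endpoints both have norm in $[1,N]$.

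**Lemma 5** *There is a random lattice path $Y_0,Y_1,\dots$ with $\|Y_t\|=t$, whose distribution is invariant under negation, such that $\mu(v)=\Pr[Y_{\|v\|}=v]$ satisfies*

$$\sum_{\{v,w\}\in A_N}|\mu(v)-\mu(w)|\le\log_2N+O(1).$$

**Theorem 3** *For $S=1^n$ with the standard pin,*

$$n-\log_2n-O(1)\ \le\ \mathrm{LP}_*\ \le\ \mathrm{LP}_2\ \le\ n-\log_2n+3.$$

**Proof:** In any solution of LP$_2$ we have $\|X_i\|\le|i-p|$. Hence

$$Z\ge\sum_{i=1}^n\frac1{|i-p|+1}\ge2\ln\frac{n+1}2-1.$$

Since $B=0$, Lemma 4 gives $U/2\ge\log_2n-2$, and the upper bound follows.

For the lower bound, we may assume that $n$ is large. Place element $p+t$ at $Y_t$ and element $p-t$ at $-Y_t$. Every outcome is a folding, and we let $(x,E)$ be their average. Let $N=\min\{p-1,n-p\}\ge(n-3)/2$.

Consider an edge $e=\{v,w\}\in A_N$ with $\|v\|=t$ and $\|w\|=t+1$. Let $q_e=\Pr[Y_t=v,\,Y_{t+1}=w]$. On this edge, the elements $p\pm t$ each have free capacity $\mu(v)-q_e$, and the elements $p\pm(t+1)$ each have free capacity $\mu(w)-q_e$. Give the value $\min\{\mu(v),\mu(w)\}-q_e\ge0$ to the contact variables on $e$ of the two pairs $\{p+t,\,p-t-1\}$ and $\{p-t,\,p+t+1\}$. Neither pair is a bond, and (5) holds. The objective value is

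$$\sum_{A_N}\big(\mu(v)+\mu(w)\big)-\sum_{A_N}|\mu(v)-\mu(w)|-2\sum_{A_N}q_e.$$

The first sum is at least $4(N-2)$, since every point of norm $2,\dots,N-1$ has all four of its edges in $A_N$. The last sum is $N-1$. By Lemma 5, the value is at least $2N-\log_2N-O(1)=n-\log_2n-O(1)$. □

## 5 The 3D Lattice

The definitions of Section 2 apply unchanged to $\mathbb Z^3$, where the parity bound is $4M+2$. A compact 3D folding has a surface of order $n^{2/3}$, so one might expect the programs to gain more there. Theorem 4, proved in the Appendix, shows that the order is the same.

**Theorem 4** *On the 3D lattice, $\mathrm{LP}_*\ge4M-O(\sqrt n)$ for every string and every pin. For the strings of Theorem 2 with the standard pin, $\mathrm{LP}_2\le4M-2\lfloor\sqrt n/3000\rfloor$.*

## 6 Discussion

When $M$ is much larger than $\sqrt n$, the relaxations of [2] agree with the parity bound up to a factor $1-o(1)$. No better description of the backbone alone can change this. A substantially stronger bound must constrain the contact variables further, and the collinear six-index constraints are not enough. Our results do not limit other constraints on contacts, or the bounds obtained after branching.

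We have not optimized the constants in Theorems 1 and 2, and the strings $S_k$ are far longer than real proteins. Two questions remain open. First, can $\sqrt n$ be replaced by $\sqrt M$ in Theorem 1? Second, how large is the gain on a random string? The small gains on the benchmarks in [2] suggest that it may be much less than $\sqrt n$.

## 7 Appendix

**Proof of Lemma 1:** We pull one tooth out to the point $o$, and shorten the neighboring teeth to supply the extra length. Note that $L\ge34$, so there are at least 17 teeth.

Let $\tau=p+\sigma$. Along $\Gamma$, the top left points of successive teeth are $2L-2$ or $3L-2$ steps apart. So some tooth $c$ has top left point $\gamma(g)$ with $0\le g-\tau<3L$. Replace the top edge of this tooth by the path with straight segments through

$$(2c-1,L-1),\ (2c-1,4L),\ o=(0,4L),\ (0,4L+1),\ (2c,4L+1),\ (2c,L-1).$$

This detour is self-avoiding and meets $Q$ only at its ends. It has $d=3L+2c$ steps before $o$ and $d+3$ steps after $o$. Define

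$$r_1=d+(g-\tau),\qquad r_2=d+2-(g-\tau).$$

Both numbers lie in $[0,7L]$. The points $o$ and $\gamma(\tau)$ are on the same side of the bipartition, so $d\equiv g-\tau\pmod 2$. Thus $r_1$ and $r_2$ are even.

Lowering the top of a tooth shortens it by any desired even amount up to $2(L-2)$. Since $8(L-2)\ge7L$, we can shorten the four teeth cyclically preceding $c$ by a total of $r_1$, and the four following it by a total of $r_2$. The detour added $2d+2=r_1+r_2$ steps. The result is therefore a self-avoiding cycle of length $L^2$.

Index the new cycle as $\gamma'(u)$, so that it agrees with $\gamma$ outside the arc spanned by these nine teeth. Then $o$ has index $g-r_1+d=\tau$. On each side of the edge $\{\gamma(g),\gamma(g+1)\}$, the original arc extends at most

$$(L-2)+4(2L-2)+L=10L-10$$

steps, where the last term allows for row 0. Its indices therefore lie in $[\tau-10L+10,\ \tau+13L-10]$.

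Place each element $i$ at $\gamma'(i+\sigma)$. This is a folding because $n\le L^2$, and it puts $p$ at $o$. Far elements and their neighbors on the string lie outside the modified arc, as required. □

**Proof of Lemma 3:** Each side is the integral over $t>0$ of the same expression for the indicator function of $\{v:\rho(v)>t\}$. It thus suffices to treat the indicator of a finite nonempty set $A$.

Suppose $A$ meets $2\alpha$ columns and $2\beta$ rows, where $\alpha$ and $\beta$ may be half-integers. Each of these lines contains at least two edges leaving $A$. So at least $4(\alpha+\beta)$ edges leave $A$.

Let $I$ be the union of the unit intervals centered at the first coordinates of points of $A$. Define $J$ likewise for the second coordinates. On the unit square centered at $v$, the $\ell_1$ norm is at most $\|v\|+1$. Hence

$$\sum_{v\in A}\frac1{\|v\|+1}\le\int_I\int_J\frac{dy\,dx}{|x|+|y|}.$$

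The integrand decreases in $|x|$ and in $|y|$. Replacing $J$ by $[-\beta,\beta]$, and then $I$ by $[-\alpha,\alpha]$, therefore cannot decrease the integral. The resulting integral is

$$4\big[(\alpha+\beta)\ln(\alpha+\beta)-\alpha\ln\alpha-\beta\ln\beta\big].$$

By convexity of $u\ln u$, this is at most $4(\alpha+\beta)\ln2$. □

**Proof of Lemma 5:** Choose $\theta\in[0,1]$ with density

$$\psi(\theta)=\frac1{2\ln2\cdot\max\{\theta,1-\theta\}},$$

and independently choose $\xi$ uniformly in $[0,1)$. Let $C_t=\lfloor t\theta+\xi\rfloor$. Then $(C_t,\,t-C_t)$ is a lattice path from the origin that moves right or up at each step. Multiply its two coordinates by independent uniform signs, chosen once for the whole path, to obtain $Y_t$.

Let $\Lambda(u)=\max\{0,1-|u|\}$, so that $\Pr[C_t=a\mid\theta]=\Lambda(t\theta-a)$. Extend $\psi$ to $\mathbb R$ with period 1. For $t\ge1$ and $v=(\pm a,\pm(t-a))$ with $0\le a\le t$, we have

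$$\mu(v)=\frac1{4t}\int_{-1}^1\psi\!\left(\frac{a+u}t\right)\Lambda(u)\,du.$$

This also holds for $a\in\{0,t\}$. In those cases only half of the symmetric integral comes from $\theta\in[0,1]$, but two choices of signs give the same point.

We compare $\mu(v)$ with

$$\nu(v)=\frac{\psi(a/t)}{4t}=\frac1{8\ln2\cdot\|v\|_\infty}.$$

The function $\psi$ is Lipschitz and has bounded second derivative away from the multiples of $1/2$. The function $\Lambda$ is even and has integral 1. So $\mu(v)-\nu(v)=O(t^{-3})$ unless the open interval $((a-1)/t,(a+1)/t)$ contains a multiple of $1/2$. That happens for at most four values of $a$, and for those the difference is $O(t^{-2})$. The $4t$ points of norm $t$ thus have total error $O(t^{-2})$, and

$$\sum_{v\ne0}|\mu(v)-\nu(v)|=O(1).$$

The function $\nu$ changes only across edges that join $\ell_\infty$ norms $r$ and $r+1$, and there are $4(2r+1)$ such edges. Therefore

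$$\sum_{A_N}|\mu(v)-\mu(w)|\le\sum_{r=1}^N\frac{4(2r+1)}{8\ln2\cdot r(r+1)}+O(1)=\log_2N+O(1).\qquad\square$$

**Proof of Theorem 4:** For the lower bound we may assume $n>1024$. Stack $L$ copies of $Q$ in layers $\ell=0,\dots,L-1$, and put the pin at $(0,4L,0)$. Index the comb in layer $\ell$ by $u\mapsto(\gamma(u+\ell),\ell)$, which respects the bipartition. Choose $\ell$ and the even residue $\sigma$ independently and uniformly.

Carry out the proof of Lemma 1 in layer $\ell$, with one change. Replace the edge from $(0,4L,\ell)$ to $(0,4L+1,\ell)$ by the path that descends to layer 0, crosses there, and climbs back. This increases $d$ by $\ell<L$. Five teeth on each side now suffice, and the interval defining near elements becomes $[-12L,15L]$.

Each far element is uniform on the points of its parity in the cube. The cube has $3L^2(L-1)-L^3=2L^3-3L^2$ edges outside the combs. On each such edge, give the value $2/L^3$ to the pairs of a matching $\Pi_t$ that contains at most two bonds, omitting those bonds. The objective value is $4m-6m/L-O(1)$, where $M-14L\le m\le L^2/2$. This is at least $4M-O(\sqrt n)$.

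For the upper bound we may assume $k\ge1$. Applying Lemma 3 to each horizontal plane proves the same inequality on $\mathbb Z^3$, since dropping a coordinate cannot increase the norm. An interior element now has $\sum_wf_{ivw}=4x_{iv}$ and $\sum_w|f_{ivw}|\le8x_{iv}$. The proof of Lemma 4 bounds the value by $4M-U/2$, and again gives $Z\le(U+8k)\ln2$.

In the proof of Theorem 2, we now have $|T_i-4\,\mathbb E\varphi(X_i)|\le4sz_i$, and the contributions of the three groups all double. Hence

$$U\ \ge\ 16k-10sZ\ \ge\ 8k-U.$$

So $U\ge4k$, and the value is at most $4M-2k$. □
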